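# Lower Bounds for the Transformation of Propagation Rules in CHR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabbrielli, Meo and Tacchella showed how to unfold CHR programs while preserving their qualified answers, and asked how much efficiency program transformation can gain. Super-linear speed-ups have since been obtained for recursive simplification rules.

This paper proves tight limits for propagation rules, counting rule applications under the theoretical operational semantics. On a chain of $n$ elements, the cheapest derivation of the standard partial order solver has $n^3/3+O(n^2)$ applications. Every program with the same qualified answers whose rules remove at most $h$ atoms needs $(1+1/h)n^3/6-O(n^2)$, and this is attained for each $h\ge2$. For every Datalog program with duplicate elimination, the optimal cost of reaching the answer $A$ from a duplicate-free ground goal is $(1+1/h)\beta(A)\pm O(|A|)$, where $\beta(A)$ is the size of a minimum implicational basis. This optimum is taken over the equivalent programs which keep the duplicate elimination rules and whose derivations can always be completed. Neither condition can be dropped. Unfolding alone shortens the cheapest derivation of a Datalog program by only $O(|A|)$.

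## 1. Introduction

The purpose of program transformation is to obtain an efficient program from a clear one without changing its results. Once a transformation system has been proved correct, one would like to know how much it can save, and whether a better system could save more.

Constraint Handling Rules (CHR) [Frü98] rewrite multisets of constraints. Simplification rules replace constraints, while propagation rules add consequences. A *token store* prevents a propagation rule from being applied twice to the same constraints [Abd97, DSGH04]. An unfolding system for the whole language was given in [GMT08] and revised in [GMTW15]. It preserves qualified answers and works on *annotated* programs, whose rules carry a local token store. The conclusions of [GMT08] ask how far transformations can improve the performance of a solver.

The known results suggest large gains. Repeated unfolding of recursive simplification rules can give super-linear speed-ups [Frü20, Frü23], and every algorithm can be implemented in CHR with its best known complexity [SSD09]. We show that propagation rules behave differently when qualified answers must be preserved.

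A lower bound for all transformations faces three difficulties. First, the transformed program may use new predicates and a different algorithm. Second, a local token store lets a single step create atoms whose history is already filled in. Third, the same consequences can be drawn from different sets of heads. Our approach is to examine only the last configuration of a derivation. If it held too few tokens, we could assemble a wrong answer for another goal.

We measure cost by the number of rule applications, and call two programs equivalent when they have the same qualified answers on ground goals. Let $h$ bound the number of atoms removed by one rule. We prove the following.

1. Every program equivalent to the standard partial order solver needs $(1+1/h)\binom n3-O(n^2)$ steps in every complete derivation for a chain of $n$ elements. This is tight for $h\ge2$, so the supremum of the asymptotic speed-ups on chains is exactly 2. The longest derivation for a chain cannot be shortened by even one step.

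2. For a Datalog program with duplicate elimination, every equivalent program that keeps the duplicate rules and can complete its derivations needs $(1+1/h)\beta(A)-O(|A|)$ steps to reach the answer $A$. Here $\beta(A)$ is the size of the Guigues–Duquenne basis on $A$. We construct such a program whose cheapest derivation meets this bound, up to $O(|A|)$, on every duplicate-free ground goal. Unfolding alone saves only $O(|A|)$ steps.

3. For every $k\ge2$ there is a terminating program, with answers computable in linear time, whose terminating equivalents all need $\Omega(n^k)$ steps on some goals of size $O(n)$.

Constants in $O(\cdot)$ may depend on the programs, but not on the goal. The results do not cover programs which are correct only under rule priorities or under the refined semantics.

Sections 2 and 3 recall the language and prove the lemmas on tokens. Section 4 treats the partial order solver, and Section 5 treats Datalog programs. Section 6 examines the role of confluence and termination, Section 7 considers longest derivations, and Section 8 discusses related work.

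## 2. Preliminaries

Built-in constraints are described by a consistent and complete first order theory $CT$. Its constants include the integers, on which $=$, $\ne$ and $<$ have their usual meaning.

We fix a finite set $\Sigma$ of CHR predicates, those of the program to be transformed. A *fact* is a $\Sigma$-atom with integer arguments, and a *ground goal* is a finite multiset of facts. A transformed program may use further predicates, local variables and arbitrary built-in constraints.

### 2.1 CHR syntax

**Definition 2.1 (Annotated syntax [GMT08]).** A *token* $r@i_1,\dots,i_l$ is a rule name with a nonempty sequence of identifiers. An *annotated rule* has the form
$$r@H_1\setminus H_2\Leftrightarrow D\mid B;\,T.$$
The heads $H_1,H_2$ are sequences of CHR atoms, not both empty, and the guard $D$ is a built-in constraint. The body $B$ consists of built-in constraints and of CHR atoms with distinct identifiers. The *local token store* $T$ is a set of tokens on these identifiers.

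A *program* is a finite set of annotated rules. It is *plain* if rule names are unique and local token stores are empty.

A rule with $H_2$ empty is a *propagation rule*, written with $\Rightarrow$. We omit empty components and irrelevant names. A program has *width* $h\ge1$ if every $H_2$ has at most $h$ atoms. Throughout, $b\ge1$ bounds the number of CHR atoms in a body of the program under consideration.

### 2.2 Unfolding

We need only the following features of the transformations of [GMT08]. To unfold a rule $r$ with a rule $v$, one matches the head of $v$ with atoms in the body of $r$, deletes those that $v$ removes, and adds the body of $v$. The guard and the local token store are updated. The name and the head of $r$ do not change.

An unfolded rule may be added to the program. *Safe* and *weak safe replacement* also delete $r$ in favour of its unfoldings. Both require that some unfolding have a guard equivalent to that of $r$.

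## 3. CHR operational semantics

We use the semantics $\omega'_t$ of [GMT08]. On plain programs it agrees with the theoretical semantics $\omega_t$ of [DSGH04], including the number of rule applications [GMT08, Lemma 3.5].

A configuration $\langle S,C,T\rangle$ consists of a store $S$ of identified atoms and pending built-in constraints, a built-in store $C$, and a token store $T$. A goal $G$ starts in $\langle G,\mathtt{true},\emptyset\rangle$. There are two transitions.

- **Solve** moves a built-in constraint from $S$ to $C$.
- **Apply** chooses a renamed rule with name $r$ and distinct atoms with identifiers $\bar\imath$. It requires that $C$ entail the matching with the head and the guard, and that $r@\bar\imath\notin T$. It removes the atoms matched by $H_2$ and adds the matching equations to $C$. It adds the body to $S$ and the local tokens to $T$, with fresh identifiers. For a propagation rule it also *records* $r@\bar\imath$ in $T$.

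A configuration is *final* if $C$ is unsatisfiable or no transition applies. A derivation is *complete* if it ends in a final configuration, and *normal* if it uses Apply only when no built-in constraint is pending. Its *cost* $|\delta|$ is its number of Apply steps.

The *qualified answer* of a complete derivation is $\mathtt{false}$ if $C$ is unsatisfiable. Otherwise it is $S\wedge C$, with the variables not in the goal existentially quantified. We write $\mathcal{QA}_Q(G)$ for the set of qualified answers of $G$ in the program $Q$.

### 3.1 Ground configurations

**Definition 3.1 (Ground configuration, equivalence).** A configuration is *ground* if no built-in constraint is pending, $C$ is satisfiable, and for each atom of $S$ there is a fact to which $C$ makes it equal. A derivation *has the answer $A$*, for a multiset $A$ of facts, if it ends in a final ground configuration whose facts are $A$. Programs $P$ and $Q$ are *equivalent* if $\mathcal{QA}_P(G)=\mathcal{QA}_Q(G)$ for every ground goal $G$.

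Thus multiplicities in an answer matter, as is usual in CHR.

In a ground configuration, a token $r@\bar\imath$ is *enabled* if some rule named $r$ satisfies the matching and guard condition on the atoms $\bar\imath$. Since $CT$ is complete, this depends only on $r$ and on the sequence of facts. The *support* of the token is the set of these atoms.

**Definition 3.2 (Saturated and blank sets).** A nonempty set $U$ of atoms of a ground configuration is *saturated* if $T$ contains every enabled token with support exactly $U$. It is *blank* if $T$ contains no such token.

A ground configuration is final exactly when all its nonempty sets of atoms are saturated. The next lemma is the usual monotonicity of CHR, with tokens taken into account.

**Lemma 3.3 (Replay).** *Let $\sigma,\sigma'$ be ground configurations. Suppose that the atoms of $\sigma$ correspond bijectively to some of the atoms of $\sigma'$, with the same facts and the same enabled tokens present. Then every derivation from $\sigma$ can be repeated, step for step, on these atoms of $\sigma'$. The other atoms of $\sigma'$ are untouched and occur in no new token. If the derivation ends in a ground configuration then so does its repetition, and the resulting atoms have the same facts and the same enabled tokens present in both.*

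**Proof.** Replace every atom by its fact. Both built-in stores are satisfiable and now share no variable with anything else, so both can be replaced by $\mathtt{true}$. The two derivations then have the same built-in store at every step. Additional atoms do not disable a rule. A token on the initial atoms which is not enabled never becomes enabled, so the tests on the token store agree as well. □

### 3.2 The tokens of a final configuration

Fix a program $Q$ of width $h$ and a derivation $\delta$ from a ground goal with answer $A$. Partition the atoms of its last configuration into *batches*: atoms created by the same step form one batch, and each surviving atom of the goal is a batch by itself. A step is *productive* if it applies a propagation rule with at least one CHR atom in its body.

**Definition 3.4 (Charged set).** A nonempty set of atoms of the last configuration is *charged* if it is included in a batch, or is exactly the set of atoms matched by a productive step of $\delta$.

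**Lemma 3.5.** *If $\delta$ has $\pi$ productive steps and $K$ charged sets, then*
$$|\delta|\ \ge\ (1+1/h)\pi-|A|\ \ge\ (1+1/h)K-2^{b+1}|A|.$$

**Proof.** The productive steps create at least $\pi$ atoms and remove none. At most $|A|$ atoms survive, so there are at least $(\pi-|A|)/h$ other steps. This gives the first inequality.

There are at most $|A|$ batches, each with at most $2^b-1$ nonempty subsets. Hence $\pi\ge K-(2^b-1)|A|$, which gives the second. □

**Lemma 3.6.** *Let $U$ be a nonempty set of atoms of the last configuration of $\delta$, not included in a batch. Let $U'$ be a set of atoms with the same multiset of facts in any ground configuration.*

1. *Every missing enabled token with support $U'$ can be recorded by applying a propagation rule.*
2. *If $U$ is not charged, then $U'$ can be saturated by a normal derivation which ends in a ground configuration with the same atoms, and adds only tokens with support $U'$.*

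**Proof.** Let $\tau'$ be a missing enabled token with support $U'$, and let $\tau$ be the corresponding token on $U$. Since $\tau$ is enabled, it is present at the end of $\delta$. It does not come from a local token store, because $U$ is not included in a batch. So it was recorded by a propagation rule.

The matching and guard condition of this rule was entailed when it was applied. It is therefore entailed by the last built-in store, and so it holds for the facts of $U$. The same rule thus applies on $U'$ and records $\tau'$.

If $U$ is not charged, this rule has no CHR atom in its body, and hence no local token. Its matching equations and its body are entailed by the last built-in store of $\delta$, which is satisfiable. They are therefore satisfiable for the facts of $U$. Applying the rule on $U'$ and solving its body leaves a ground configuration with the same atoms and the new token $\tau'$. Repeat this for each missing token. □

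## 4. The cost of propagation

We first identify sets which are charged for a reason visible in the qualified answers.

**Definition 4.1 (Reactive multiset).** A multiset $X$ of at least two facts is *reactive* for $Q$ if $X\notin\mathcal{QA}_Q(X)$, while $\mathcal{QA}_Q(Y)=\{Y\}$ for every nonempty proper sub-multiset $Y$ of $X$. We write $\kappa(A)$ for the number of sets of occurrences in $A$ which form a reactive multiset, and $\kappa_2(A)$ for the number of those of size two.

Equivalent programs have the same reactive multisets. The following bound therefore holds after every transformation that preserves qualified answers.

**Theorem 4.2.** *Let $Q$ be any program of width $h$. Every derivation $\delta$ from a ground goal with answer $A$ satisfies*
$$|\delta|\ge(1+1/h)\,\kappa_2(A)-2^{b+1}|A|.$$

**Proof.** By Lemma 3.5 it suffices to show that every reactive pair $p,q$ in the last configuration is charged. Start from the goal $p,q$. Replay a complete derivation for $p$ alone, and then one for $q$ alone. We reach a ground configuration with facts $p,q$ in which both singletons are saturated.

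If the pair were not charged in $\delta$, Lemma 3.6(2) would saturate it too. The goal $p,q$ would then have the answer $p,q$, contrary to reactivity. □

Let $\mathrm{LEQ}$ be the standard partial order solver:
$$
\begin{array}{ll}
\text{reflexivity}&leq(X,X)\Leftrightarrow\mathtt{true}\\
\text{antisymmetry}&leq(X,Y),leq(Y,X)\Leftrightarrow X=Y\\
\text{idempotence}&leq(X,Y)\setminus leq(X,Y)\Leftrightarrow\mathtt{true}\\
\text{transitivity}&leq(X,Y),leq(Y,Z)\Rightarrow leq(X,Z).
\end{array}
$$
For $n\ge2$, let $G_n$ be the chain $leq(1,2),\dots,leq(n-1,n)$. Only the last two rules apply in its derivations, and its only answer is $A_n=\{leq(i,j)\mid 1\le i<j\le n\}$.

**Corollary 4.3.**

1. *The cheapest complete derivation of $\mathrm{LEQ}$ from $G_n$ costs $2\binom n3-\binom{n-1}2$.*
2. *In every equivalent program of width $h$, every complete derivation from $G_n$ costs at least $(1+1/h)\binom n3-2^{b+1}\binom n2$.*
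3. *For every $h\ge2$, some plain program of width $h$ has the same qualified answers as $\mathrm{LEQ}$ on all goals, and has a complete derivation from $G_n$ of cost at most $(1+1/h)\binom n3+h\binom n2$.*

**Proof.** (1) The last configuration holds a transitivity token for each $i<j<k$. A complete derivation with $t$ transitivity steps has exactly $t-\binom{n-1}2$ idempotence steps. Deleting each new duplicate at once gives $t=\binom n3$.

(2) Each pair $leq(i,j),leq(j,k)$ with $i<j<k$ is reactive. Apply Theorem 4.2.

(3) Add a rule which keeps one copy of $leq(X,Y)$ and removes $h$ others. One application equals $h$ applications of idempotence, and the rule applies only where idempotence does. So the answers do not change. Now apply transitivity only to the first copy of each fact, and postpone all deletions. Delete the duplicates of each fact in groups of $h$, and the fewer than $h$ remaining ones singly. □

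For $h\ge2$, the best asymptotic speed-up on chains at width $h$ is thus $2h/(h+1)$.

**Example 4.4.** The rule $u(X,Y),v(Y,Z)\Rightarrow w(X,Z)$, with duplicate elimination, multiplies Boolean matrices. For two full $n\times n$ matrices the answer has $3n^2$ facts and $n^3$ reactive pairs. Every equivalent program therefore needs at least $n^3-O(n^2)$ steps, although the product can be computed in subcubic time [Str69].

## 5. Optimal transformation of Datalog programs

Reactive pairs do not account for larger heads, or for heads whose parts already have consequences. We now treat both.

**Definition 5.1 (Datalog program).** A *Datalog program* is a plain program over $\Sigma$ consisting of:

- the *duplicate rules* $p(\bar X)\setminus p(\bar X)\Leftrightarrow\mathtt{true}$, one for each $p\in\Sigma$;
- rules $H\Rightarrow D\mid p(\bar Y)$ in which all arguments are variables occurring in $H$, and $D$ is a conjunction of constraints $=,\ne,<$.

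An *instance* of a propagation rule assigns integers to its variables so that the guard holds. We require that an instance whose head repeats a fact have its body among its head facts.

The last requirement reconciles matching on multisets with matching on sets. Transitivity satisfies it. Any rule can be made to satisfy it by splitting on the equalities between its variables and merging equal head atoms.

A set of facts is *closed* if it contains the body of every instance whose head facts it contains. We write $cl(G)$ for the least closed set containing the facts of $G$. It mentions only integers of $G$, so it is finite. For a finite closed set $A$, let $N(A)$ be the number of instances whose heads consist of distinct facts of $A$.

We first determine what unfolding achieves.

**Proposition 5.2.** *Let $P$ be a Datalog program, $G$ a ground goal and $A=cl(G)$.*

1. *$\mathcal{QA}_P(G)=\{A\}$. If $G$ has no duplicates, some complete derivation costs at most $2N(A)$.*
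2. *Let $Q$ be obtained from $P$ by finitely many additions of unfolded rules and safe or weak safe replacements. Every derivation of $Q$ from $G$ with answer $A$ costs at least $2N(A)-O(|A|)$.*

**Proof.** (1) The set of facts in the store only grows, and stays within $A$. A final store has no duplicates and is closed, so it is $A$. To obtain a complete derivation, first delete the duplicates. Then apply the propagation rules, deleting each new atom at once if it is a duplicate. Each of the $N(A)$ instances is applied once.

(2) The duplicate rules have no body to unfold. They remain the only rules which remove atoms, so $Q$ has width 1. Every rule keeps at least one of the atoms it matches, so unfolding never empties a body. All propagation steps of $Q$ are therefore productive.

For each rule of $P$, the program $Q$ has a rule with the same name, the same head and an equivalent guard. Hence the last configuration holds at least $N(A)$ enabled tokens. Only $O(|A|)$ of these have their support in a batch, and the others were recorded by distinct productive steps. The first inequality of Lemma 3.5 concludes the proof. □

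A more general transformation can change the heads. The following notion measures how few heads suffice.

**Definition 5.3 (Basis).** Let $A$ be finite and closed. A family $\mathcal F$ of subsets of $A$ is a *basis* of $A$ if every non-closed $X\subseteq A$ includes some $H\in\mathcal F$ with $cl(H)\not\subseteq X$. We write $\beta(A)$ for the least size of a basis.

Equivalently, $\beta(A)$ is the least number of implications $H\to cl(H)$ which define $cl$ on the subsets of $A$. It is the size of the canonical basis of Guigues and Duquenne [GD86]; see [Wil17, Theorem 1].

**Definition 5.4 (Admissible program).** A program is *trap-free* if every finite normal derivation from a ground goal can be extended to a complete one. It is *admissible* for a Datalog program $P$ if it is equivalent to $P$, is trap-free, and contains the duplicate rules.

The remaining rules of an admissible program are unrestricted, and it need not terminate. The program $P$ itself is admissible, since the procedure in the proof of Proposition 5.2(1) works from any reachable configuration.

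**Theorem 5.5 (Lower bound).** *Let $Q$ be admissible for $P$ and have width $h$. Every complete derivation $\delta$ of $Q$ from a ground goal $G$ satisfies*
$$|\delta|\ge(1+1/h)\,\beta(A)-2^{b+1}|A|,\qquad\text{where }A=cl(G).$$

**Proof.** The answer of $\delta$ is $A$. It has no duplicates, so we identify the atoms of the last configuration with their facts. By Lemma 3.5 it suffices to prove that the charged sets form a basis.

Let $X\subseteq A$ satisfy
$$cl(H)\subseteq X\quad\text{for every charged }H\subseteq X.\tag{1}$$
We must show that $X$ is closed. Let $G'$ consist of sufficiently many copies of each fact of $X$. We construct a derivation from $G'$ with answer $X$, which gives $X=cl(G')$. The construction has three stages, and uses finitely many disjoint parts of $G'$.

*Stage 1: choosing the atoms that will survive.* For each batch $B$ which meets $X$, let $H=B\cap X$. This set is charged. On an unused copy of $H$ in $G'$, replay a complete derivation for the goal $H$. It produces a copy of $cl(H)$ with all its nonempty subsets saturated, and $cl(H)\subseteq X$ by (1). In this copy, *mark* the atoms which carry the facts of $H$.

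There is now exactly one marked atom for each fact of $X$. For nonempty $U\subseteq X$, write $U^\circ$ for the corresponding marked atoms. If $U$ is included in a batch, then $U^\circ$ is saturated.

*Stage 2: saturating the other marked sets.* Let $U\subseteq X$ be nonempty and not included in a batch. If $U$ is not charged, saturate $U^\circ$ by Lemma 3.6(2).

Suppose that $U$ is charged, and let $\tau$ be a missing enabled token with support $U^\circ$. By Lemma 3.6(1), the goal $U$ has a first step which records the corresponding token by a propagation rule. Since $Q$ is trap-free, this step extends to a complete derivation $\gamma$. Its answer is $cl(U)$.

Replay $\gamma$ on an unused copy of $U$, with one change: apply its first step to the marked atoms. That step removes nothing, and the facts are the same, so it adds the same body, local tokens and equations. The only difference is that it records $\tau$ in place of the token on the copy. The absence of a token blocks no step, and the rest of $\gamma$ uses no marked atom. So the rest of $\gamma$ goes through.

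We reach a ground configuration which contains $\tau$. The copy of $U$ has become an unmarked copy of $cl(U)$, and $cl(U)\subseteq X$ by (1). Repeat this for every missing token.

*Stage 3: deleting the unmarked atoms.* Every unmarked atom carries a fact of $X$. Delete it by the duplicate rule, keeping the marked atom with that fact.

No token blocks this step. Indeed, a token which mentions a marked atom has one of two origins. If it comes from Stage 2, it mentions only marked atoms. Otherwise it comes from the run of Stage 1 which produced that atom, and the surviving atoms of that run carry distinct facts.

Only the marked atoms remain, and all their nonempty subsets are saturated. The configuration is final, with answer $X$. □

To match this bound, a single finite program must use a minimum basis for every answer. An *increasing renaming* is a strictly increasing map on the integers that occur in an object. The closure $cl$ commutes with such maps.

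The next lemma uses the classical decomposition of a basis by quasi-closed sets [Mai80, GD86], which we prove in the form needed.

**Lemma 5.6.** *For every Datalog program $P$ there is a family $\mathcal B$ of nonempty finite sets of facts such that:*

1. *$\mathcal B$ is invariant under increasing renamings, and has finitely many members up to renaming, computable from $P$;*
2. *for every finite closed $A$, the members of $\mathcal B$ included in $A$ form a basis of size $\beta(A)$.*

**Proof.** Let $Y$ be finite and closed. A *generator* of $Y$ is a set with closure $Y$. A generator $X\ne Y$ is *quasi-closed* if every $Z\subseteq X$ has $cl(Z)\subseteq X$ or $cl(Z)=Y$. A *cover* of $Y$ is a family of generators of $Y$ such that every quasi-closed generator includes one of them.

We claim that $\mathcal F$ is a basis of $A$ if and only if, for every closed $Y\subseteq A$, the generators of $Y$ in $\mathcal F$ form a cover of $Y$.

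Suppose that $\mathcal F$ is a basis and $X$ is a quasi-closed generator of $Y$. Then $X$ is not closed, so some $H\in\mathcal F$ has $H\subseteq X$ and $cl(H)\not\subseteq X$. Hence $cl(H)=Y$.

Conversely, let $X\subseteq A$ be non-closed. Choose $Z\subseteq X$ with $cl(Z)\not\subseteq X$ so that $Y=cl(Z)$ is minimal. By minimality, $X\cap Y$ is a quasi-closed generator of $Y$. It therefore includes some $H\in\mathcal F$ with $cl(H)=Y\not\subseteq X$. This proves the claim.

Each set generates exactly one closed set. So a union of minimum covers, one for each closed $Y\subseteq A$, is a minimum basis of $A$.

The heads of the instances in $A$ form a basis. By the claim, the minimum cover of $Y$ is therefore empty unless $Y$ is the closure of such a head. There are finitely many such $Y$ up to increasing renaming. Find a minimum cover for one representative of each by exhaustive search, and transport it to the others along the unique increasing bijection. Let $\mathcal B$ be the union of these covers.

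Its members are nonempty because $cl(\emptyset)=\emptyset$. Property (2) follows because $H\subseteq A$ holds exactly when $cl(H)\subseteq A$. □

**Theorem 5.7 (Upper bound).** *From a Datalog program $P$ and $h\ge1$ one can compute a plain admissible program $P_h$ of width $h$ with the following property. Every duplicate-free ground goal $G$ has a complete derivation of cost at most*
$$(1+1/h)\,\beta(A)+O(|A|),\qquad\text{where }A=cl(G).$$

**Proof.** Introduce a new predicate for each renaming class of $\mathcal B$. For $H\in\mathcal B$, let $t_H$ be the predicate of its class applied to the integers of $H$ in increasing order. Consider the ground rules
$$
\begin{array}{ll}
\text{fire}&H\Rightarrow t_H\\
\text{expand}&t_H\Leftrightarrow cl(H)\\
\text{absorb}&cl(H_1)\cup\dots\cup cl(H_h)\ \setminus\ t_{H_1},\dots,t_{H_h}\Leftrightarrow\mathtt{true},
\end{array}
$$
where $H\in\mathcal B$ and $H_1,\dots,H_h$ are distinct members of $\mathcal B$.

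There are finitely many such rules up to increasing renaming and reordering of atoms. Take one representative of each class, replace its integers by variables $X_1,\dots,X_m$ in increasing order, and add the guard $X_1<\dots<X_m$. These rules and the duplicate rules form $P_h$. Each copy of a set $H\in\mathcal B$ supports exactly one enabled fire token.

*Answers.* Consider a derivation from any ground goal $G$, and let $A=cl(G)$. It cannot fail. The set of facts only grows, and stays within $A$. Once $H$ has been fired, either $t_H$ is in the store or all the facts of $cl(H)$ are.

A final store contains no $t_H$ and no duplicate. It is therefore a set $X\subseteq A$ which contains the facts of $G$, and includes $cl(H)$ whenever it includes some $H\in\mathcal B$. By Lemma 5.6, $X$ is closed, so $X=A$.

*Cost.* Start from a store of distinct facts. As long as possible, fire some $H$. If a fact of $cl(H)$ is absent, expand $t_H$ and delete those new atoms which are duplicates. Otherwise leave $t_H$ in the store.

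Each $H$ is fired at most once, since old atoms are never deleted. Each expansion, with its deletions, has bounded cost and adds a new fact. So the expansions cost $O(|A|)$ in total.

At most $\beta(A)$ atoms $t_H$ remain, and their closures are present. Absorb them $h$ at a time. Expand the fewer than $h$ left over and delete the new duplicates. The resulting configuration is final, and the cost is at most $\beta(A)+\beta(A)/h+O(|A|)$.

*Completion.* From any reachable configuration, expand all the $t_H$, delete the duplicates, and follow the procedure above. Hence $P_h$ is trap-free and equivalent to $P$. □

**Example 5.8.** Consider the Datalog program with propagation rules
$$e(X,Y)\Rightarrow e(Y,X),\qquad e(X,Y),e(Y,Z)\Rightarrow e(X,Z).$$
For a connected graph on $n\ge2$ vertices, the answer $A$ consists of all $n^2$ facts, and $N(A)=n^3+O(n^2)$.

A head on three integers generates the full relation on them. This relation has three quasi-closed generators, each obtained by omitting one undirected edge. No generator is included in two of them. Heads on fewer integers contribute $O(n^2)$, so $\beta(A)=3\binom n3+O(n^2)$.

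Unfolding leaves the leading term $2n^3$ of the cost unchanged, whereas $P_h$ reduces it to $(1+1/h)n^3/2$. The supremum of the asymptotic speed-ups over admissible programs is exactly 4.

## 6. Confluence and termination

Besides qualified answers, [GMT08] studies the preservation of two properties. A program is *normally terminating* if it has no infinite normal derivation. It is *normally confluent* if any two normal derivations from one configuration can be continued to configurations which either both fail or agree. Agreement is up to renaming of local variables and identifiers, equivalence of built-in stores, and tokens on deleted atoms.

**Proposition 6.1.** *A program equivalent to a Datalog program is trap-free if it is normally terminating or normally confluent.*

**Proof.** In the first case, a maximal normal extension of the given derivation is complete. In the second case, the goal has a complete normal derivation, because every qualified answer is obtained by a normal derivation [GMT08, Proposition 4.7]. The given derivation can be continued to a configuration that agrees with its last one, and such a configuration is final. □

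Theorem 5.5 thus covers every equivalent program that has either property and keeps the duplicate rules. Under termination we also obtain a bound for heads of any size, with no condition on the rules.

**Theorem 6.2.** *Let $Q$ have width $h$ and no infinite normal derivation from a ground goal. Every derivation $\delta$ from a ground goal with answer $A$ satisfies*
$$|\delta|\ge(1+1/h)\,\kappa(A)-2^{b+1}|A|.$$

**Proof.** Call a ground configuration a *boundary* for a multiset $Y$ if its facts are $Y$, the set of all its atoms is blank, and every nonempty proper subset is saturated.

Let $X$ be reactive. We prove by induction on $|Y|$ that every nonempty sub-multiset $Y$ of $X$ has a normal derivation to a boundary for $Y$. Starting from the goal $Y$, we maintain the following invariant: the configuration is ground with facts $Y$, every nonempty set of atoms is saturated or blank, and the set of all atoms is blank.

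Suppose that some nonempty proper subset is not saturated. Choose a minimal one $V$, with facts $Z$. Then $V$ is blank and its nonempty proper subsets are saturated, so it carries exactly the enabled tokens of a boundary for $Z$. By induction, the goal $Z$ reaches such a boundary. Continue that derivation normally to a final configuration. Its answer is $Z$, because $Z$ is a proper part of $X$. Replay the continuation on $V$.

This takes at least one step, and replaces $V$ by a set $V'$ with the same facts and with all nonempty subsets saturated. A set not included in $V'$ contains an untouched atom, so it receives no token. It is blank if it contains a new atom, and is unchanged otherwise. The invariant is therefore preserved. By termination the process stops, and it stops at a boundary for $Y$.

Now take $Y=X$. If an occurrence of $X$ in the last configuration of $\delta$ were not charged, Lemma 3.6(2) would turn the boundary into a final configuration with answer $X$. This contradicts reactivity. So every such occurrence is charged, and Lemma 3.5 applies. □

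For $k\ge2$, take the terminating Datalog program whose only propagation rule is $p_1(X_1),\dots,p_k(X_k)\Rightarrow d$. Its answers can be computed in linear time. A goal with $n$ distinct facts for each $p_i$ has $n^k$ reactive subsets. Every normally terminating equivalent program therefore needs at least $n^k-O(n)$ steps.

The next example shows that the hypotheses of Theorems 5.5 and 6.2 are needed. It makes use of local token stores.

**Example 6.3.** Let $P$ consist of the duplicate rules and
$$a_1(X),a_2(Y),a_3(Z)\Rightarrow d,\qquad a_i(X),a_i(Y)\Rightarrow X<Y\mid d\quad(i=1,2,3).$$
Let $E_n=\{a_i(x)\mid 1\le i\le3,\ 1\le x\le n\}$. Its $n^3$ triples $a_1(x),a_2(y),a_3(z)$ are reactive. They are also minimal non-closed sets, so they belong to every basis. Both theorems give a cubic bound.

Replace the three-headed rule by the following rules, where $t$ is new and $1\le i<j\le3$:
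$$r_{ij}@a_i(X),a_j(Y)\Rightarrow t,\qquad a_1(X),a_2(Y),a_3(Z)\setminus t\Leftrightarrow d,\qquad d\setminus t\Leftrightarrow\mathtt{true}.$$
We complete this program in two ways. The program $Q_1$ adds
$$r_{ij}@a_i(X),a_j(Y)\Leftrightarrow a_i(X)\#1,a_j(Y)\#2;\{r_{ij}@1,2\},\qquad t\Leftrightarrow t.$$
The program $Q_2$ instead replaces the duplicate rule of each $a_i$ by $a_i(X),a_i(X)\Leftrightarrow a_i(X)$, and adds
$$s_{ij}@t,a_i(X),a_j(Y)\Leftrightarrow a_i(X)\#1,a_j(Y)\#2;\{r_{ij}@1,2\}.$$

In both programs the set of $a$-facts never changes. The fact $d$ appears only if it lies in the closure of the goal, and then some copy of it stays. A final store contains no duplicate and no $t$.

*A store without $d$ whose $a$-atoms are just one triple $a_1(x),a_2(y),a_3(z)$, with its three tokens $r_{ij}$ present, must contain $t$.* To see this, take a youngest atom of the triple. It was created together with at most one of the other two. So one of its tokens was recorded by propagation after its creation, and this produced $t$. Without $d$, the atom $t$ cannot disappear in $Q_1$. In $Q_2$ it can disappear only through some $s_{ij}$. But every step of $Q_2$ which removes an $a$-atom also creates one, so no such step follows the creation of the youngest atom.

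If $d$ lies in the closure of the goal, a final store without $d$ would be exactly such a triple, with no $t$. So both programs give only correct answers. It remains to complete their derivations, starting from any ground goal in $Q_1$ and from any reachable configuration in $Q_2$. First remove the duplicate $a$-atoms. There are then two cases.

- If $d$ lies in the closure, apply the propagation rules exhaustively. By the observation above, $d$ is now present or can be produced from $t$. Then delete all copies of $t$ and the duplicates of $d$.
- Otherwise there are at most two $a$-atoms, with different predicates. If there are two, $Q_1$ applies the simplification rule named $r_{ij}$. The program $Q_2$ propagates if possible, and then consumes every $t$ by $s_{ij}$.

Both programs are therefore equivalent to $P$, and the first case completes $E_n$ in $O(n^2)$ steps. The program $Q_1$ contains the duplicate rules, and $Q_2$ is trap-free. Neither condition alone suffices for Theorem 5.5, and Theorem 6.2 fails without termination.

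## 7. Longest derivations

The semantics also permits derivations which postpone duplicate elimination, and for $\mathrm{LEQ}$ these can be exponentially long. We show that no equivalent program improves on them at all.

Let $c_0,c_1,c_2,\ldots=1,1,2,\ldots$ be the Catalan numbers, and put
$$F_n=\sum_{\ell=2}^{n-1}(n-\ell)\,c_{\ell-1},\qquad L_n=2F_n-\binom{n-1}2.$$

**Theorem 7.1.** *The greatest cost of a derivation of $\mathrm{LEQ}$ from $G_n$ is $L_n$. Every program equivalent to $\mathrm{LEQ}$ has a normal derivation from $G_n$ which is infinite or costs at least $L_n$.*

**Proof.** In $\mathrm{LEQ}$, transitivity applies at most once to each pair of atoms. By induction on $k-i$ and the Catalan recurrence, at most $c_{k-i-1}$ copies of $leq(i,k)$ ever appear. So there are at most $F_n$ transitivity steps, and every derivation extends to a complete one. As in Corollary 4.3(1), its cost is at most $L_n$.

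Now let $Q$ be equivalent to $\mathrm{LEQ}$, with no infinite normal derivation from $G_n$. On each atom of $G_n$, replay a maximal normal derivation for that fact alone. It is finite, and so it leaves one saturated atom with the same fact.

We proceed by *rounds*. A round takes two saturated atoms $p,q$ whose pair is blank. They carry the same enabled tokens as the configuration reached from the goal $p,q$ by solving the two facts separately. Replay a maximal normal continuation of that configuration. It is finite, so it replaces the two atoms by the answer of $p,q$, with every singleton saturated.

Call two atoms *linked* if they belong to the output of one round. A pair which is not linked is blank, so a round can be performed on it.

As long as some pair $leq(i,j),leq(j,k)$ is not linked, perform a round on it. Its output has the facts $leq(i,j),leq(j,k),leq(i,k)$. Each round thus adds one copy of $leq(i,k)$ to the multiset of facts and costs at least one step. In particular, this phase ends.

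Let $m(i,k)$ be the multiplicity of $leq(i,k)$ at that point. Every pair $leq(i,j),leq(j,k)$ is then linked, and each round links exactly one pair of this form. Hence
$$m(i,i+1)=1,\qquad m(i,k)\ge\sum_{i<j<k}m(i,j)\,m(j,k).$$
It follows that $m(i,k)\ge c_{k-i-1}$, so the number $R$ of rounds is at least $F_n$.

Two copies of the same fact are never linked, and a round on them removes one copy. There are $R-\binom{n-1}2$ surplus copies, so we can perform that many further rounds. The total cost is at least $2R-\binom{n-1}2\ge L_n$.

Taking $Q=\mathrm{LEQ}$ shows that the upper bound is attained. □

## 8. Conclusions

We have shown that the qualified answers of a program can force most of its propagation steps. For the partial order solver on chains, the asymptotic gain of any transformation is less than a factor of two, and can come arbitrarily close to it. For Datalog programs, the optimum over admissible programs is given by the minimum implicational basis, up to a term linear in the answer.

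The closest earlier argument is that of Di Giusto, Gabbrielli and Meo [DGM12]. They separate multiple heads from single heads by comparing the answers of a goal with those of its parts. Theorem 4.2 turns that idea into a count of tokens. Theorem 5.5 also needs the transfer of a propagation step from one copy of a set of facts to another. The theory of minimum bases is due to Maier [Mai80] and to Guigues and Duquenne [GD86]. To our knowledge, it has not been related to the cost of CHR derivations before.

Van Weert [VW08] removes the overhead of maintaining the token store in implementations, whereas our bounds concern the rule applications themselves. Meta-complexity theorems such as [DK09] give upper bounds for a given program. Berkholz and Verbitsky [BV13] prove lower bounds for arc consistency algorithms which use a prescribed inference rule. The counting of binary trees in Section 7 appears, for particular CHR parsers, in [Chr05]. What is new in Theorem 7.1 is that it holds for all equivalent programs.

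Our results are consistent with the known speed-ups. Those of [Frü20, Frü23] concern simplification rules, and the simulations of [SSD09] are not required to preserve the answers of a given solver on all goals. Rule priorities and persistent constraints [BRF10] change the semantics, so our proofs do not apply to them.

Two questions remain open. One is whether termination can replace the presence of the duplicate rules in Theorem 5.5. The other is to find the optimum when the search for matching atoms is counted too. Our lower bounds remain valid in that model, but the upper bounds do not account for this search.
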